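\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cK}{\mathcal K}\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}\newcommand{\cV}{\mathcal V}
\newcommand{\br}{\mathbf r}\newcommand{\bx}{\mathbf x}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{\bf A superlinear GMRES bound for inexact block LU preconditioning of double and multiple saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We bound the GMRES residual for saddle point systems with $N$ blocks coupled along a tree, with symmetric positive semidefinite diagonal blocks and positive definite Schur complements. The preconditioner is a block LU factorization whose pivots are \emph{arbitrary} symmetric positive definite matrices. Each pivot is compared with the Schur complement formed from the preceding pivots. Let $\Delta_k$ be the sum, over these $N$ symmetric pencils, of the $2k$ largest values of $|\log\lambda|$ among the eigenvalues of each. In the norm defined by the pivots, the relative residual after $k\ge2$ steps is at most $5k\sqrt N\,e^{3\Delta_k}(e\Delta_k/k)^k$. For $\Delta_k\le k$, the base $\Delta_k/k$ is sharp up to an absolute constant. For double saddle point problems we also treat a two-parameter factorization and find the scaling of the pivots that minimizes $\Delta_k$. For these problems we further give a parameter-free method that satisfies a bound of the same form for all scalings at once.

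\section{Introduction}
Mixed finite element methods and constrained optimization often lead to double saddle point systems
\begin{equation}\label{dsp}
\cK\bx\equiv\begin{pmatrix}A&B^\top&0\\-B&0&-C^\top\\0&C&0\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\mathbf b .
\end{equation}
Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), and $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{l\times m}$ have full row rank. Systems with more blocks occur in optimal control \cite{SZ}. The pivots of the block LU factorization of $\cK$ are $A$, $S=BA^{-1}B^\top$ and $Q=CS^{-1}C^\top$. In practice they are replaced by SPD approximations $\hat A$, $\hat S$ and $\hat Q$. Aslani, Najafi Kalyani and Salkuyeh \cite{AKS} recently proposed to use GMRES with the preconditioner
\begin{equation}\label{Pab}
\hat\cP=\begin{pmatrix}I&0&0\\-\frac1\beta B\hat A^{-1}&I&0\\0&\frac1\alpha C\hat S^{-1}&I\end{pmatrix}
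\begin{pmatrix}\hat A&B^\top&0\\0&\alpha\hat S&-C^\top\\0&0&\frac1\alpha\hat Q\end{pmatrix},\qquad\alpha,\beta>0 .
\end{equation}
They attributed its performance to the clustering of the eigenvalues of $\hat\cP^{-1}\cK$. They left open the treatment of more general couplings and the adaptive choice of $\alpha$ and $\beta$.

Eigenvalues are also the main tool in related work. Ideal SPD preconditioners for many blocks were studied by Sogn and Zulehner \cite{SZ} and by Pearson and Potschka \cite{PP}. Inexact block diagonal preconditioners were analyzed by Bradley and Greif \cite{BG} and by Bergamaschi et al.\ \cite{BMPP}, and inexact block triangular ones in \cite{BBMH,LH}. For a nonsymmetric preconditioner, however, eigenvalues do not determine the convergence of GMRES \cite{GPS}. Field of values estimates \cite{LW} do give convergence bounds, but they require the origin to lie outside the field of values. Example~\ref{ex2} below shows that the eigenvalues of $\hat\cP^{-1}\cK$ can surround the origin.

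For SPD systems, the bounds of Winther \cite{Winther} and Kaporin \cite{Kaporin} turn clustering into superlinear convergence. Herzog and Sachs \cite{HS} treat self-adjoint indefinite problems. Moret \cite{Moret} gave a bound of this kind for GMRES, in terms of singular values involving the whole preconditioned matrix and its inverse. These are not known when a block preconditioner is designed. What can be assessed is each block separately, that is, the real spectra of
\begin{equation}\label{three}
\hat A^{-1}A,\qquad \hat S^{-1}B\hat A^{-1}B^\top,\qquad \hat Q^{-1}C\hat S^{-1}C^\top .
\end{equation}

In this paper we show that these local spectra alone bound the convergence of GMRES. The main result, Theorem~\ref{main}, holds for any number of blocks coupled along a tree and for arbitrary SPD pivots. It contains \eqref{Pab} with $\beta=1$, and other values of $\beta$ are treated in Theorem~\ref{beta}. In particular, the residual in the norm defined by the pivots is reduced by a factor $\varepsilon\in(0,1)$ as soon as
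\begin{equation}\label{count}
k\ \ge\ \max\Big\{8\sum_\lambda|\log\lambda|,\ \ 2\log_2\frac{5\sqrt N}{\varepsilon}\Big\},
\end{equation}
where the sum runs over all local eigenvalues. An error in one pivot propagates through all later Schur complements, yet it is counted only once in this sum. We know of no earlier GMRES bound for these preconditioners that uses only the local spectra and places no restriction on them. The bound is useful when the local spectra cluster at $1$, possibly with distant outliers. Throughout, arithmetic is exact and the pivots are fixed matrices.

Section~\ref{s2} proves the determinant inequality on which the analysis rests, and Section~\ref{s3} proves the GMRES bound. Section~\ref{s4} deals with $\alpha$ and $\beta$, and Section~\ref{s5} presents a method for \eqref{dsp} that has no parameters. Examples on sharpness follow in Section~\ref{s6}, and Section~\ref{s7} concludes.

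We write $X\preceq Y$ if $Y-X$ is symmetric positive semidefinite (SPSD), $\|v\|_X^2=v^\top Xv$, and $(x;y;z)$ for a stacked vector. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, continued by zeros, and
\[
\pi_k(X)=\sigma_1(X)\cdots\sigma_k(X),\qquad\pi_0(X)=1 .
\]
Recall that $\pi_k(XY)\le\pi_k(X)\pi_k(Y)$. If $X$ has $k$ columns, then $\pi_k(X)$ is the volume that they span. For SPD $X$, let $\varphi(X)$ be the sum of $\max\{\log\lambda,0\}$ over its eigenvalues, and let $\varphi_r(X)$ be the sum of the $r$ largest terms (all of them, if there are fewer). Then
\[
e^{\varphi(X)}=\max_{r\ge0}\pi_r(X),\qquad\log\det X=\varphi(X)-\varphi(X^{-1}).
\]

\section{The inexact factorization and a determinant inequality}\label{s2}
We call a real matrix with $N\times N$ blocks a \emph{multiple saddle point matrix} if
\[
\cK=\cH+\cL-\cL^\top,\qquad\cH=\diag(A_1,\dots,A_N),
\]
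and the following conditions hold.
\begin{itemize}
\item[(a)] Each $A_i$ is SPSD.
\item[(b)] $\cL=(L_{ij})$ is strictly block lower triangular, with at most one nonzero block in each block column. We write $j\to i$ if $L_{ij}\ne0$.
\item[(c)] Each matrix $A_i+\sum_{j\to i}L_{ij}L_{ij}^\top$ is SPD.
\end{itemize}
Condition (b) says that the blocks are coupled along a tree, or a forest, numbered from the leaves to the roots. It implies that $\cL X\cL^\top$ is block diagonal whenever $X$ is. Block tridiagonal matrices correspond to a path. For \eqref{dsp} we have $N=3$, $\cH=\diag(A,0,0)$, $L_{21}=-B$ and $L_{32}=C$.

Let $\cD=\diag(D_1,\dots,D_N)$ consist of arbitrary SPD pivots, and define
\begin{equation}\label{P}
\cP=(\cD+\cL)\cD^{-1}(\cD-\cL^\top),\qquad T_i=A_i+\sum_{j\to i}L_{ij}D_j^{-1}L_{ij}^\top .
\end{equation}
The $T_i$ are SPD by (c). We call the eigenvalues of $D_i^{-1}T_i$ the \emph{local eigenvalues} of block $i$. With $\cT=\diag(T_1,\dots,T_N)$, multiplying out gives
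\begin{equation}\label{E}
\cP-\cK=\cE:=\cD-\cT .
\end{equation}
For two blocks this factorization goes back to Bank, Welfert and Yserentant \cite{BWY}. The matrices $T_i$ and the perturbation \eqref{E} also appear in \cite[Section~4.1]{BMPP}.

The exact Schur complements $S_i=A_i+\sum_{j\to i}L_{ij}S_j^{-1}L_{ij}^\top$ are SPD, and the choice $D_i=S_i$ gives $\cP=\cK$. Hence $\det\cK=\prod_i\det S_i>0$.

Replacing $\cK$ and $\cP$ by $\cD^{-1/2}\cK\cD^{-1/2}$ and $\cD^{-1/2}\cP\cD^{-1/2}$ preserves (a)--(c) and the local eigenvalues. It turns the residual norm $\|\cdot\|_{\cD^{-1}}$ into the Euclidean norm. In the proofs we may therefore assume $\cD=I$.

\begin{theorem}\label{det}
Suppose that $\cK$ is a multiple saddle point matrix and $\cP$ is given by \eqref{P}. Then
\[
\prod_\lambda\min\{\lambda,1\}\ \le\ \frac{\det\cK}{\det\cP}\ \le\ \prod_\lambda\max\{\lambda,1\},
\]
where the products run over all local eigenvalues, with multiplicity.
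\end{theorem}
\begin{proof}
Let $X$ be SPD and let $F$ have full row rank. From $\pi_r(FXF^\top)\le\pi_r(FF^\top)\pi_r(X)$ we obtain
\begin{equation}\label{f1}
\varphi(FXF^\top)\le\varphi(FF^\top)+\varphi(X).
\end{equation}
Put $G=(FF^\top)^{-1}F$. Multiplying $F^\top(FXF^\top)^{-1}F\preceq X^{-1}$ by $G$ and $G^\top$ gives $(FXF^\top)^{-1}\preceq GX^{-1}G^\top$. Since $GG^\top=(FF^\top)^{-1}$ and $\varphi$ is monotone, \eqref{f1} yields
\begin{equation}\label{f2}
\varphi\big((FXF^\top)^{-1}\big)\le\varphi\big((FF^\top)^{-1}\big)+\varphi(X^{-1}).
\end{equation}

Now let $\cD=I$, so that $\det\cP=1$. Take for $F$ the block row formed by $A_i^{1/2}$ and the $L_{ij}$ with $j\to i$. Take for $X$ the block diagonal matrix formed by $I$ and the corresponding $S_j^{-1}$. Then $FF^\top=T_i$ and $FXF^\top=S_i$, so
\[
\varphi(S_i)\le\varphi(T_i)+\sum_{j\to i}\varphi(S_j^{-1}),\qquad
\varphi(S_i^{-1})\le\varphi(T_i^{-1})+\sum_{j\to i}\varphi(S_j).
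\]
Sum each inequality over $i$. By (b), every $j$ occurs at most once on the right, and all terms are nonnegative. Therefore
\[
-\varphi(\cT^{-1})\le\sum_i\big(\varphi(S_i)-\varphi(S_i^{-1})\big)\le\varphi(\cT).
\]
The middle term equals $\log\det\cK$.
\end{proof}

A large eigenvalue of one Schur complement can cause a small eigenvalue of the next, and these contributions cancel in the determinant. This is why the errors do not accumulate with the depth. We now pass from determinants to singular values.

\begin{theorem}\label{sing}
Suppose that $\cK$ is a multiple saddle point matrix and $\cD=I$. For every SPD matrix $W=\diag(W_1,\dots,W_N)$ and every $k\ge1$,
\[
\pi_k\big(W^{1/2}\cK^{-1}W^{1/2}\big)\le\exp\sum_{i=1}^N\Big(\varphi_{2k}(T_i+W_i)+\varphi_{2k}(T_i^{-1})\Big).
\]
\end{theorem}
\begin{proof}
We may assume that $k$ does not exceed the order of $\cK$. Let the columns of $X$ and $Y$ be $k$ leading right and left singular vectors of $W^{1/2}\cK^{-1}W^{1/2}$, and put $V=\cK^{-1}W^{1/2}X$. The left-hand side is then $|\det(Y^\top W^{1/2}V)|$.

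We first reduce to blocks of order at most $2k$. Let $U_i$ have between $1$ and $2k$ orthonormal columns, whose span contains the columns of the $i$th block rows of $V$ and $\cL^\top V$. Put $U=\diag(U_1,\dots,U_N)$ and
\[
\cL'=U^\top\cL U,\qquad \cH'=U^\top\big(\cH+\cL(I-UU^\top)\cL^\top\big)U,\qquad\cK'=\cH'+\cL'-\cL'^\top .
\]
By (b), $\cH'$ is block diagonal and SPSD. Moreover, $\cH'+\cL'\cL'^\top=U^\top\cT U$ is SPD. Thus $\cK'$ is a multiple saddle point matrix, and for identity pivots its local eigenvalues are those of the $U_i^\top T_iU_i$. Likewise $\cK'+U^\top WU$ is such a matrix, with the eigenvalues of the $U_i^\top(T_i+W_i)U_i$ as local eigenvalues.

Since $UU^\top V=V$ and $(I-UU^\top)\cL^\top V=0$, we have
\[
\cK'U^\top V=U^\top\cK V=U^\top W^{1/2}X .
\]
Hence $W^{1/2}V=ZX$, where $Z=W^{1/2}U\cK'^{-1}U^\top W^{1/2}$, and $|\det(Y^\top W^{1/2}V)|\le\pi_k(Z)$.

The symmetric part of $\cK'^{-1}$ is $\cK'^{-1}\cH'\cK'^{-\top}\succeq0$. Therefore $Z+Z^\top\succeq0$, which means $I+Z^\top Z\preceq(I+Z)^\top(I+Z)$. It follows that
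\[
\pi_k(Z)\le\det(I+Z^\top Z)^{1/2}\le|\det(I+Z)|=\frac{\det(\cK'+U^\top WU)}{\det\cK'} .
\]
Apply the upper bound of Theorem~\ref{det} to the numerator and the lower bound to the denominator. The logarithm of the quotient is at most
\[
\sum_i\Big(\varphi\big(U_i^\top(T_i+W_i)U_i\big)+\varphi\big((U_i^\top T_iU_i)^{-1}\big)\Big).
\]
Cauchy's interlacing theorem completes the proof.
\end{proof}

\section{Convergence of the preconditioned GMRES method}\label{s3}
For each block, order the numbers $|\log\lambda|$ of its local eigenvalues as $x_{i1}\ge x_{i2}\ge\cdots$, continued by zeros. Define
\begin{equation}\label{Delta}
\Delta_k=\sum_{i=1}^N\sum_{j=1}^{2k}x_{ij},\qquad\Delta_\infty=\sum_\lambda|\log\lambda| .
\end{equation}
By GMRES we mean the unrestarted, right preconditioned method in the norm $\|\cdot\|_{\cD^{-1}}$. Its residual $\br_k$ minimizes the norm of $p(\cK\cP^{-1})\br_0$ over all polynomials with $\deg p\le k$ and $p(0)=1$. For GMRES in the Euclidean norm, the upper bounds below hold with an additional factor $\cond(\cD)^{1/2}$.

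The following lemma is a form of Moret's estimate \cite{Moret}. We include a proof.

\begin{lemma}\label{moret}
For a nonsingular matrix $M$, a vector $v$ and $k\ge1$, there is a polynomial with $\deg p\le k$, $p(0)=1$ and $\|p(M)v\|\le\pi_k(M^{-1}-I)\|v\|$.
\end{lemma}
\begin{proof}
Put $V=[Mv,\dots,M^kv]$. If $V$ has dependent columns, the minimal polynomial of $v$ has degree less than $k$ and does not vanish at $0$, so we can achieve $p(M)v=0$. Otherwise the least value of $\|p(M)v\|$ is the distance from $v$ to the range of $V$, which is $\pi_{k+1}([v,V])/\pi_k(V)$. Subtracting from each column the preceding one gives
\[
\pi_{k+1}([v,V])=\pi_{k+1}\big([v,(I-M^{-1})V]\big)\le\|v\|\,\pi_k(M^{-1}-I)\,\pi_k(V).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Suppose that $\cK$ is a multiple saddle point matrix with $N$ blocks and that $\cP$ is given by \eqref{P} with arbitrary SPD pivots. Then, for every $\br_0$ and every $k\ge2$, the GMRES residual satisfies
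\begin{equation}\label{bound}
\|\br_k\|_{\cD^{-1}}\le5k\sqrt N\;e^{3\Delta_k}\Big(\frac{e\Delta_k}{k}\Big)^k\,\|\br_0\|_{\cD^{-1}} .
\end{equation}
\end{theorem}
\begin{proof}
Let $\cD=I$ and $\Delta=\Delta_k$. If $\Delta=0$, then $\cP=\cK$ and $\br_1=0$. Otherwise put
\[
\omega=\frac{\Delta}{2k^2N},\qquad W=\exp\big(|\log\cT|+\omega I\big)-I,\qquad\Delta'=\Delta+2kN\omega=\Big(1+\frac1k\Big)\Delta .
\]
The matrix $W$ is a function of $\cT$, and it is block diagonal and SPD. Let $\lambda$ be a local eigenvalue, $x=|\log\lambda|$, and let $w=e^{x+\omega}-1$ be the corresponding eigenvalue of $W$. Then $|1-\lambda|\le w$, so $\|W^{-1/2}\cE W^{-1/2}\|\le1$. For $t>0$, Bernoulli's inequality gives
\[
\lambda+tw\le1+(t+1)w\le e^{(t+1)(x+\omega)} .
\]
Hence $\sum_i\varphi_{2k}(T_i+tW_i)\le(t+1)\Delta'$. Also $\sum_i\varphi_{2k}(T_i^{-1})\le\Delta$. Theorem~\ref{sing}, applied to $tW$ with $t=k/\Delta'$, now shows that
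\[
\pi_k\big(W^{1/2}\cK^{-1}W^{1/2}\big)\le t^{-k}e^{(t+1)\Delta'+\Delta}
=\Big(\frac{e\Delta'}k\Big)^ke^{\Delta'+\Delta}\le e^{1+5\Delta/2}\Big(\frac{e\Delta}k\Big)^k .
\]
By \eqref{E}, the matrix $M=W^{-1/2}\cK\cP^{-1}W^{1/2}$ satisfies
\[
M^{-1}-I=\big(W^{-1/2}\cE W^{-1/2}\big)\big(W^{1/2}\cK^{-1}W^{1/2}\big).
\]
Lemma~\ref{moret} with $v=W^{-1/2}\br_0$ therefore yields
\[
\|\br_k\|\le\cond(W)^{1/2}\,e^{1+5\Delta/2}\Big(\frac{e\Delta}k\Big)^k\|\br_0\| .
\]
Finally, since $(1-e^{-s})/s$ decreases for $s>0$,
\[
\cond(W)\le\frac{e^{\Delta+\omega}-1}{e^\omega-1}\le e^\Delta\,\frac{\Delta+\omega}{\omega}\le3k^2Ne^\Delta .
\]
The result follows from $e\sqrt3<5$.
\end{proof}

\begin{corollary}\label{cor}
Suppose that the assumptions of Theorem~\ref{main} hold, and let $k\ge2$.
\begin{itemize}
\item[(i)] If $k\ge8\Delta_k$, the relative residual is at most $5k\sqrt N\,2^{-k}$. Under \eqref{count} it is at most $\varepsilon$.
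\item[(ii)] Let $\Psi=\sum_\lambda(\lambda-1-\log\lambda)$, summed over all local eigenvalues. If $k\ge300N\Psi$, the relative residual is at most $5k\sqrt N\,(75N\Psi/k)^{k/2}$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) The first claim follows from $e^{11/8}/8<1/2$. Under \eqref{count} we also have $k\ge5$, so $k2^{-k}\le2^{-k/2}\le\varepsilon/(5\sqrt N)$.

(ii) With $x=|\log\lambda|$ we have $\psi:=\lambda-1-\log\lambda\ge e^{-x}-1+x\ge x^2/(2+x)$. Hence $x\le\psi+\sqrt{2\psi}$. Since $\Delta_k$ has at most $2kN$ nonzero terms, the Cauchy--Schwarz inequality gives $\Delta_k\le\Psi+2\sqrt{kN\Psi}$. Thus $\Delta_k/k\le2.06\sqrt{N\Psi/k}<1/8$. Insert this in \eqref{bound} and use $(2.06\,e^{11/8})^2<75$.
\end{proof}

Part (ii) has the form of Kaporin's bound for the conjugate gradient method \cite{Kaporin}. Theorem~\ref{main} involves only the $2k$ worst eigenvalues of each block, so it can be independent of the block sizes. For instance, if $x_{ij}\le c_ij^{-s}$ with $0<s<1$, then $\Delta_k\le(2k)^{1-s}\sum_ic_i/(1-s)$. The mean reduction factor per step is then $O(k^{-s})$, uniformly in the block sizes and however large the constants $c_i$ are.

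\section{The two-parameter preconditioner for the matrix $\cK$}\label{s4}
In this section and the next, $\cK$ is the matrix in \eqref{dsp}, and $\hat A,\hat S,\hat Q$ are arbitrary SPD matrices. For $\tau_1,\tau_2,\tau_3>0$ let
\[
\cD_\tau=\diag(\tau_1\hat A,\tau_2\hat S,\tau_3\hat Q),
\]
and let $\Delta_k(\tau)$ be the quantity \eqref{Delta} for these pivots. The local eigenvalues are those of the three matrices \eqref{three}, divided by $\tau_1$, $\tau_1\tau_2$ and $\tau_2\tau_3$, respectively. For $\beta=1$, the preconditioner \eqref{Pab} equals \eqref{P} with $\tau=(1,\alpha,1/\alpha)$. Thus $\alpha$ changes only the second local spectrum.

Write $\cL=\cL_1+\cL_2$, where $\cL_1$ contains the block $-B$ and $\cL_2$ contains the block $C$.

\begin{lemma}\label{est}
For \eqref{dsp}, normalized so that $\cD_\tau=I$, and for $k\ge1$,
\[
\pi_k(\cE\cK^{-1})\le e^{3\Delta_k}\Big(\frac{15\Delta_k}k\Big)^k,\qquad
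\prod_{i=1}^2\prod_{j=1}^k\max\{1,\sigma_j(\cL_i)\}\le e^{\Delta_k/2}.
\]
\end{lemma}
\begin{proof}
We have $|1-\lambda|\le xe^x$ for $x=|\log\lambda|$. The inequality of arithmetic and geometric means then gives $\pi_k(\cE)\le e^{\Delta_k}(\Delta_k/k)^k$. Theorem~\ref{sing} with $W=I/5$ gives
\[
\pi_k(\cK^{-1})\le5^k(6/5)^{6k}e^{2\Delta_k}\le15^ke^{2\Delta_k}.
\]
The second estimate holds because $T_2=BB^\top$ and $T_3=CC^\top$.
\end{proof}

\begin{theorem}\label{beta}
Suppose that GMRES is applied to \eqref{dsp} with the preconditioner \eqref{Pab}, where $\alpha,\beta>0$. Put $\tau=(1,\alpha,1/\alpha)$ and $c=6+12|1-1/\beta|$. Then, for $k\ge1$,
\[
\|\br_k\|_{\cD_\tau^{-1}}\le c\,e^{7c^2\Delta_k(\tau)}\,4^{-k}\,\|\br_0\|_{\cD_\tau^{-1}} .
\]
\end{theorem}
\begin{proof}
Let $\cD_\tau=I$, $\Delta=\Delta_k(\tau)$, $\theta=1/\beta-1$ and $X=\cE\cK^{-1}$. Since $\cL_1\cL=0$, we have $\hat\cP=(I+\theta\cL_1)\cP$, and hence $\hat\cP\cK^{-1}-I=\theta\cL_1+(I+\theta\cL_1)X$. Put $R=\diag(I,I/c,I/c)$ and $M=R\cK\hat\cP^{-1}R^{-1}$. Then $R\cL_1R^{-1}=\cL_1/c$ and
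\[
M^{-1}-I=\frac1c\,G_1G_2,\qquad
G_1=\begin{pmatrix}\theta\cL_1&\ I+\frac\theta c\cL_1\end{pmatrix},\qquad
G_2=\begin{pmatrix}I\\cRXR^{-1}\end{pmatrix}.
\]
We have $\sigma_j(G_1)\le1+2|\theta|\sigma_j(\cL_1)$, so Lemma~\ref{est} gives $\pi_k(G_1)\le(c/6)^ke^{\Delta/2}$. Next, $\sigma_j(G_2)\le\sqrt2\max\{1,c^2\sigma_j(X)\}$. Lemma~\ref{est} and the inequality $(u/r)^r\le e^{u/e}$ give
\[
\pi_k(G_2)\le2^{k/2}\max_{0\le r\le k}c^{2r}\pi_r(X)\le2^{k/2}e^{(3+6c^2)\Delta}.
\]
As $\sqrt2/6<1/4$ and $c\ge6$, we obtain $\pi_k(M^{-1}-I)\le4^{-k}e^{7c^2\Delta}$. Now apply Lemma~\ref{moret} and use $\cond(R)=c$.
\end{proof}

Thus $O(\Delta_\infty+\log(2/\varepsilon))$ steps suffice for every fixed $\beta$. To choose the scaling, consider a matrix with eigenvalues $\mu_1\ge\dots\ge\mu_d>0$. Put $h=\min\{k,\lceil d/2\rceil\}$ and
\[
\kappa_k=\prod_{j=1}^h\frac{\mu_j}{\mu_{d+1-j}},\qquad\nu_k=\sqrt{\mu_h\,\mu_{d+1-h}} .
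\]
The superscripts $A,S,Q$ refer to the three matrices in \eqref{three}.

\begin{proposition}\label{opt}
For every $k\ge1$,
\[
\min_\tau\Delta_k(\tau)=\log\big(\kappa_k^A\kappa_k^S\kappa_k^Q\big),
\]
and the minimum is attained when $\tau_1=\nu_k^A$, $\tau_1\tau_2=\nu_k^S$ and $\tau_2\tau_3=\nu_k^Q$. Within the family $\tau=(1,\alpha,1/\alpha)$, the quantity $\Delta_k$ is minimized by $\alpha=\nu_k^S$.
\end{proposition}
\begin{proof}
The three divisors can be chosen independently, so consider one block with divisor $\nu$. For $j\le\min\{k,\lfloor d/2\rfloor\}$ we have
\[
|\log(\mu_j/\nu)|+|\log(\mu_{d+1-j}/\nu)|\ge\log(\mu_j/\mu_{d+1-j}).
\]
Hence the block contributes at least $\log\kappa_k$. For $\nu=\nu_k$ these are equalities, and no other eigenvalue is farther from $\nu$ on the logarithmic scale than those in the pairs. If $d$ is odd and $2k>d$, the unpaired eigenvalue equals $\nu_k$ and contributes nothing.
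\end{proof}

Corollary~\ref{cor}(ii) leads to a cheaper rule. Differentiation shows that $\Psi$ is least for $\alpha=\operatorname{tr}(\hat S^{-1}B\hat A^{-1}B^\top)/m$. For given $T_i$, the diagonal pivot that minimizes the contribution of block $i$ to $\Psi$ is the diagonal of $T_i$, as in the SPD case \cite{DW,Kaporin}. This supports the choices $\hat A=\diag(A)$ and $\hat S=\diag(B\hat A^{-1}B^\top)$ of \cite{AKS}, for which the rule gives $\alpha=1$. These rules minimize the bounds. They need not minimize the iteration count for an individual system.

\section{A parameter-free method and its convergence}\label{s5}
The best scaling depends on $k$ and on unknown eigenvalues. We can avoid choosing it by keeping the terms of the forward and backward substitutions separate, and letting a Galerkin condition combine them. Related ideas are multipreconditioning \cite{BrG}, blockwise projection spaces \cite{MO} and supremizer enrichment \cite{RV}. For two blocks, Hu and Zou \cite{HZ} proposed a different method with automatically chosen parameters.

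Start from any $\bx_0$ and from $\cV_0=\{0\}$. Each space has the form $\cV_k=X_k\times Y_k\times Z_k\subset\mathbb R^n\times\mathbb R^m\times\mathbb R^l$.

\begin{algorithm}[H]
\caption{One step, given $\br_k=\mathbf b-\cK\bx_k=(f;g;h)$.}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $u=\hat A^{-1}f$, \ $U_2=\hat S^{-1}[g,\,Bu]$, \ $U_3=\hat Q^{-1}[h,\,CU_2]$;
\STATE Compute $V_2=[U_2,\,\hat S^{-1}C^\top U_3]$, \ $V_1=[u,\,\hat A^{-1}B^\top V_2]$;
\STATE Add the columns of $V_1$, $V_2$, $U_3$ to $X_k$, $Y_k$, $Z_k$ to obtain $\cV_{k+1}$;
\STATE Find $\bx_{k+1}\in\bx_0+\cV_{k+1}$ with $\mathbf b-\cK\bx_{k+1}\perp\cV_{k+1}$.
\end{algorithmic}
\end{algorithm}

A step uses six solves with $\hat A$, five with $\hat S$ and three with $\hat Q$, and the bases are stored. Rescaling the pivots does not change the iterates. By construction, for every $\tau$,
\begin{equation}\label{spaces}
\cD_\tau^{-1}\cL^\top\cV_k\subset\cV_k,\qquad\cD_\tau^{-1}\br_k\in\cV_{k+1},\qquad(\cD_\tau+\cL)^{-1}\br_k\in\cV_{k+1}.
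\end{equation}

\begin{theorem}\label{free}
Suppose that Algorithm~\ref{alg} is applied to \eqref{dsp} with arbitrary SPD matrices $\hat A,\hat S,\hat Q$. Then every step is well defined, and the following hold.
\begin{itemize}
\item[(i)] For every $k\ge1$ and every $\tau$, including the minimizer in Proposition~\ref{opt},
\[
\min_{0\le j\le k}\|\br_j\|_{\cD_\tau^{-1}}\le8\sqrt{k+1}\;e^{5\Delta_k(\tau)}\Big(\frac{120\,\Delta_k(\tau)}k\Big)^k\|\br_0\|_{\cD_\tau^{-1}} .
\]
\item[(ii)] Let $\kappa=\kappa_1^A\kappa_1^S\kappa_1^Q$. There is a $\tau$, independent of $k$ and $\br_0$, such that
\[
\|\br_k\|_{\cD_\tau^{-1}}\le7\sqrt\kappa\,\Big(1-\frac1{49\kappa}\Big)^{k/2}\|\br_0\|_{\cD_\tau^{-1}} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Normalize so that $\cD_\tau=I$. Let $A_*,B_*,C_*$ be the compressions of $A,B,C$ to the spaces $X_k,Y_k,Z_k$. By \eqref{spaces}, $B_*^\top$ and $C_*^\top$ are the restrictions of $B^\top$ and $C^\top$ to $Y_k$ and $Z_k$, so they are injective. The projected system thus has the form \eqref{dsp} and is nonsingular. A zero residual remains zero, so we may assume $\br_0,\dots,\br_k\neq0$.

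(i) Put $F=I+\cL$, $v_j=F^{-1}\br_j$ and $\rho_j=\|v_j\|$. Since $F^{-\top}$ is a polynomial in $\cL^\top$, \eqref{spaces} gives $v_j\perp\cV_j$ and $v_j\in\cV_{j+1}$. In particular, the $v_j$ are orthogonal. Define
\[
G=F^{-1}\cE\cK^{-1}F=(I-\cL^\top)\cK^{-1}F-I,\qquad w_j=v_{j-1}-v_j .
\]
Since $\cK^{-1}Fw_j=\bx_j-\bx_{j-1}\in\cV_j$, we have $Gw_j\in v_j+\cV_j$. The vectors $Gw_1,\dots,Gw_{j-1}$ lie in $\cV_j$, so $Gw_j$ has distance at least $\rho_j$ from their span. Therefore
\[
\rho_1\cdots\rho_k\le\pi_k(G)\,\pi_k([w_1,\dots,w_k])
=\pi_k(G)\,\rho_0\cdots\rho_k\Big(\sum_{j=0}^k\rho_j^{-2}\Big)^{1/2},
\]
where the equality is the Cauchy--Binet formula. Hence $\min_j\rho_j\le\sqrt{k+1}\,\pi_k(G)\rho_0$.

We have $\sigma_j(F)\le1+\sigma_j(\cL)$, and the nonzero singular values of $\cL$ are those of $\cL_1$ and $\cL_2$. Also $F^{-1}=(I-\cL_2)(I-\cL_1)$. With $\Delta=\Delta_k(\tau)$, Lemma~\ref{est} therefore gives $\pi_r(F)\le2^re^{\Delta/2}$ and $\pi_r(F^{-1})\le4^re^{\Delta/2}$ for $r\le k$. Thus $\pi_k(G)\le e^{4\Delta}(120\Delta/k)^k$ and $\cond(F)\le8e^\Delta$, which proves (i).

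(ii) Normalize with the scaling for which the largest local eigenvalue of each block is $1$. Put $a^2=\kappa_1^A$, $s^2=\kappa_1^S$ and $q^2=\kappa_1^Q$. Then
\[
a^{-2}I\preceq A\preceq I,\qquad s^{-2}I\preceq BB^\top\preceq I,\qquad q^{-2}I\preceq CC^\top\preceq I,
\]
and the same bounds hold for $A_*,B_*,C_*$. Consequently $S_*=B_*A_*^{-1}B_*^\top$ and $Q_*=C_*S_*^{-1}C_*^\top$ satisfy $s^{-2}I\preceq S_*\preceq a^2I$ and $Q_*\succeq(aq)^{-2}I$.

Let $\br=(f;g;h)$ be the residual of any point $\bx\in\bx_0+\cV_k$. Let $\Pi$ be the orthogonal projector onto $\cV_k$, and write $\Pi\br=(f_*;g_*;h_*)$. Solving the projected system for $\bx_k-\bx=(x;y;z)$ gives $x=A_*^{-1}(f_*-B_*^\top y)$ and
\[
y=\big(I-S_*^{-1}C_*^\top Q_*^{-1}C_*\big)S_*^{-1}\big(g_*+B_*A_*^{-1}f_*\big)+S_*^{-1}C_*^\top Q_*^{-1}h_* .
\]
The first factor is an $S_*$-orthogonal projector. With $\Sigma=a\|f\|+s\|g\|+aq\|h\|$, it follows that
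\[
\|y\|_{S_*}\le\|f_*\|_{A_*^{-1}}+\|g_*\|_{S_*^{-1}}+\|h_*\|_{Q_*^{-1}}\le\Sigma,\qquad
\|x\|_A\le\|f_*\|_{A_*^{-1}}+\|y\|_{S_*}\le2\Sigma .
\]
Hence $\|Ax\|\le2\Sigma$, $\|Bx\|\le2a\Sigma$ and $\|Cy\|\le s\Sigma$. Since $B^\top y\in X_k$ and $C^\top z\in Y_k$,
\[
\br_k=(I-\Pi)\big(\br-(Ax;-Bx;Cy)\big).
\]
Now use the norm $|\br|^2=a\|f\|^2+(s/a)\|g\|^2+(aq/s)\|h\|^2$. It has the form $\|\cdot\|_{\cD_\tau^{-1}}$, and $I-\Pi$ is a contraction in it. With $\gamma=a+as+asq\le3\sqrt\kappa$ we have $\Sigma^2\le\gamma|\br|^2$ and $|(Ax;-Bx;Cy)|^2\le4\gamma\Sigma^2$. Therefore
\begin{equation}\label{quasi}
|\br_k|\le(1+2\gamma)|\br|\le7\sqrt\kappa\,|\br| .
\end{equation}

By \eqref{spaces}, the residuals $\br_0,\dots,\br_k$ are orthogonal block by block, and hence also in this norm. As in residual smoothing \cite{ZW}, the least norm $m_k$ in their affine hull satisfies $m_k^{-2}=\sum_{j\le k}|\br_j|^{-2}$. Every element of this hull is the residual of a point of $\bx_0+\cV_k$, so \eqref{quasi} gives $|\br_k|\le7\sqrt\kappa\,m_k$. Then $m_k^{-2}\ge m_{k-1}^{-2}+m_k^{-2}/(49\kappa)$, that is, $m_k^2\le(1-1/(49\kappa))\,m_{k-1}^2$. Since $m_0=|\br_0|$, this proves (ii).
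\end{proof}

The constants in Theorems~\ref{beta} and~\ref{free} have not been optimized, and we do not claim that the dependence on $\kappa$ in (ii) is best possible.

\section{Examples on the sharpness of the bounds}\label{s6}
The following examples are solved analytically.

\begin{example}\label{ex1}
This example shows that the errors of different blocks do add. Let $N\ge3$ be odd, let $\cD=I$, and choose numbers $\epsilon_i\ge0$ for odd $i$, with sum $\delta\in(0,1]$. For $\mu\in[e^{-\delta},1]$, put $t_i=\mu^{\epsilon_i/\delta}$ for odd $i$ and $t_i=1$ for even $i$. Consider scalar blocks with $A_1=t_1$, and with $A_i=0$ and $L_{i,i-1}=\sqrt{t_i}$ for $i>1$. The local eigenvalues are the $t_i$. Moreover, $\det\cP=1$ and $\det\cK=t_1t_3\cdots t_N=\mu$.

The range of $\cE$ lies in the space of vectors supported on odd indices. If $\cK v$ lies in this space, the even rows of $\cK$ determine the odd entries of $v$ up to a common factor. Hence $\cE\cK^{-1}$ has rank at most one on this space. Thus $\cK\cP^{-1}=(I+\cE\cK^{-1})^{-1}$ has the eigenvalue $1$ at least $N-1$ times, and its remaining eigenvalue is $\mu$.

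Take the direct sum of these systems over the extreme points $\mu_0,\dots,\mu_k$ of the Chebyshev polynomial of degree $k$ on $[e^{-\delta},1]$. This is a block tridiagonal system with blocks of order $k+1$, and for $N=3$ it has the form \eqref{dsp}. The eigenvalues $\mu_j$ have orthonormal eigenvectors $v_j$, one in each summand.

Let $c_j$ be the value at $0$ of the $j$th Lagrange polynomial for these nodes. The $c_j$ alternate in sign, so $c=\sum_j|c_j|$ is the value of the standard Chebyshev polynomial of degree $k$ at $\coth(\delta/2)$. Hence $c\le\coth(\delta/4)^k$. For the unit vector $\br_0=\sum_j(|c_j|/c)^{1/2}v_j$ and the GMRES polynomial $p$, we obtain
\[
\|\br_k\|\ge\sum_j\frac{|c_j|}c\,|p(\mu_j)|\ge\frac{|p(0)|}c\ge\tanh(\delta/4)^k\ge(\delta/5)^k .
\]
Here $\Delta_\infty\le(k+1)\delta\le2k\delta$. For every $0<\Delta\le k$, the choice $\delta=\Delta/(2k)$ therefore gives
\[
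\Delta_k\le\Delta,\qquad\|\br_k\|\ge\Big(\frac{\Delta}{10k}\Big)^k\|\br_0\|,
\]
however the error is divided among the odd blocks. The base in \eqref{bound} is thus sharp up to an absolute constant. For equal $\epsilon_i$ we have $\Psi\le(k+1)\delta^2/(N+1)$, so $\|\br_k\|\ge(N\Psi/(50k))^{k/2}\|\br_0\|$. The factor $N$ multiplying $\Psi$ in Corollary~\ref{cor}(ii) is therefore necessary.
\end{example}

\begin{example}\label{ex2}
This example shows that an initial phase of length proportional to $\Delta_\infty$ can occur, even with bounded local condition numbers. Let $r\ge1$ and
\[
\theta_j=\frac{(2j-1)\pi}{2r},\qquad a_j=4-2\sqrt2\cos\theta_j\in(1,7),\qquad j=1,\dots,r .
\]
In \eqref{dsp} and \eqref{Pab} take $A=\diag(a_1,\dots,a_r,1)$, $B=I$, $C=(0,\dots,0,1)$, $\hat A=\hat S=I$, $\hat Q=1$, $\alpha=1/2$ and $\beta=1$. Then $\Delta_\infty\le3r+1$. On the pair of components belonging to $x_j$ and $y_j$, the matrix $\cK\hat\cP^{-1}$ acts as
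\[
M_j=\begin{pmatrix}2-a_j&2-2a_j\\1&2\end{pmatrix}.
\]
It has the eigenvalue $\lambda_j=\sqrt2\,e^{\mathrm i\theta_j}$, with left eigenvector $(1,\,2-\bar\lambda_j)$ of norm less than $4$. Hence $\|p(M_j)(1;0)\|\ge|p(\lambda_j)|/4$.

The points $\lambda_j,\bar\lambda_j$ are equally spaced on a circle about $0$. If $p$ is real, $\deg p<2r$ and $p(0)=1$, then the mean of $p$ over these points is $1$, so $\sum_j|p(\lambda_j)|^2\ge r$. Let $\br_0$ equal $(1;0)$ on each pair and vanish elsewhere. Then, in both the Euclidean norm and the norm $\|\cdot\|_{\cD^{-1}}$,
\[
\|\br_k\|\ge\tfrac14\|\br_0\|\qquad\text{for all }k<2r .
\]
For the same data, Algorithm~\ref{alg} has $\kappa<7$ and converges at a rate independent of $r$.
\end{example}

\begin{example}\label{ex3}
The saddle point signs are essential, since Theorem~\ref{main} has no analogue for SPD block matrices. Consider
\[
K=\begin{pmatrix}1-\epsilon&b\\b&1+b^2\end{pmatrix},\qquad
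P=\begin{pmatrix}1&0\\b&1\end{pmatrix}\begin{pmatrix}1&b\\0&1\end{pmatrix}.
\]
Both pivots equal $1$, and the Schur complements formed from them are $1-\epsilon$ and $1$. However, $KP^{-1}$ has the eigenvalue $1-\epsilon(1+b^2)$, which takes every value in $(0,1-\epsilon]$ while $K$ is SPD. Fix $k$, form direct sums as in Example~\ref{ex1} with nodes in $[\mu,1/2]$, and let $\epsilon,\mu\to0$. Then $\Delta_\infty\to0$, whereas $\|\br_k\|/\|\br_0\|\to1$.
\end{example}

\section{Conclusions and open questions}\label{s7}
For multiple saddle point matrices satisfying (a)--(c), the convergence of GMRES with an inexact block LU factorization has been bounded by the spectra of symmetric pencils, one for each block. The logarithmic errors of the pivots add, and the resulting superlinear rate is sharp up to an absolute constant in the base. For double saddle point problems, the analysis gives rules for the parameters and a method that needs none. The following questions remain open.
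\begin{itemize}
\item Is there a comparable bound for coupling graphs with cycles, where $\cP-\cK$ is no longer block diagonal?
\item Does the bound extend to flexible GMRES, where inner Krylov solves make the pivots vary from step to step?
\item Can $\kappa$ be replaced by a multiple of $\sqrt\kappa$ in the convergence factor of Theorem~\ref{free}(ii)?
\end{itemize}

\end{document}
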